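# On the Complexity of Following Fixed Points from One Non-Expansive Map to Another

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a running fixed-point method, which carries its iterate along while the map changes, needs fewer evaluations than solving a grid of instances from scratch. The answer depends on the shape of the path traced by the map. For the segment $(1-s)\mathsf F_0+s\mathsf F_1$ between two non-expansive maps of a Euclidean space, an inexact running method finds $\varepsilon$-fixed points for all $s\in[0,1]$ with $O(\varepsilon^{-3/2})$ evaluations, against $O(\varepsilon^{-2})$ for batch solution. No randomized algorithm improves this order. The gain disappears if the segment is replaced by a parabola, or if the norm is perturbed by an arbitrarily small fixed amount. More generally, the complexity is determined up to absolute constants in terms of the accuracy, the contraction factor, the length of the path and its number of straight pieces. The analysis also gives the sharp length of fixed-point trajectories, and a tracking bound for maps mixed with time-varying weights.

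## I. Introduction and Problem Formulation

Many algorithms for convex programs and monotone inclusions search for a fixed point of a non-expansive map $\mathsf F:\mathcal D\to\mathcal D$, where $\mathcal D\subseteq\mathbb R^m$ is closed and convex [2]. The cost of one such problem in the Euclidean norm is well understood. If $x^\star$ is a fixed point, $n$ steps of Halpern's iteration [3] give [4]

$$\|x_n-\mathsf F(x_n)\|\le \frac{2\|x_0-x^\star\|}{n+1},\tag{1}$$

and no deterministic method does better in high dimension [5].

When the map evolves, one can solve selected instances separately, in *batch*, or apply a *running* method that takes one step per instance [1], [6], [7]. Dall'Anese, Simonetto and Bernstein [1] analyzed the running Krasnosel'skiĭ-Mann method with errors of size $e$ and fixed points that move by at most $\sigma$ per step. They bounded the limiting mean-square residual by $O(\sigma+e)$ and, for $L$-contractions, the limiting distance to the fixed point by $(\sigma+e)/(1-L)$. However, $\sigma$ is a property of the unknown solutions, which can jump even when the map changes slowly. These bounds therefore leave a basic question open: *when does running save work?*

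To formulate the question, consider $L$-Lipschitz maps $\mathsf F_s:\mathcal D\to\mathcal D$, $s\in[0,1]$, where $L\le1$, the set $\mathcal D$ lies in the unit ball, and

$$\|\mathsf F_s(x)-\mathsf F_{s'}(x)\|\le \ell\,|s-s'|\qquad\text{for all }x,s,s'.\tag{2}$$

An algorithm evaluates $\mathsf F_s(x)$ at adaptively chosen pairs $(s,x)$ and returns a function $x:[0,1]\to\mathcal D$. Call this function an *$\varepsilon$-path* if $\|x(s)-\mathsf F_s(x(s))\|\le\varepsilon$ for every $s$. For $\varepsilon\le\ell$, applying (1) on a grid gives an $\varepsilon$-path with $O(\ell/\varepsilon^2)$ evaluations.

This paper shows that, if $s\mapsto\mathsf F_s$ is piecewise affine with $k$ pieces, the dimension-free complexity of finding an $\varepsilon$-path is of order

$$\Lambda:=\frac{\min\{\ell,\;k\sqrt\mu\}}{\varepsilon\mu},\qquad \mu:=\max\{\varepsilon,\,1-L\}.\tag{3}$$

Thus the cost of a segment grows with its length only up to the length $\sqrt\mu$. For $L=\ell=1$, the orders are as follows.

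| Family | Evaluations |
|---|---|
| A single map, from an arbitrary start [4], [5] | $\varepsilon^{-1}$ |
| Affine in $s$ | $\varepsilon^{-3/2}$ |
| Piecewise affine, $k$ pieces | $\min\{k\varepsilon^{-3/2},\varepsilon^{-2}\}$ |
| Quadratic in $s$, or any family satisfying (2) | $\varepsilon^{-2}$ |

Several ingredients come from earlier work. Pulling a non-expansive map toward an anchor goes back to Browder [9] and Halpern [3]. Madden, Becker and Dall'Anese [8] balanced regularization against tracking error in online gradient descent, and proved lower bounds in terms of $\sigma$ for strongly convex costs. The upper bound $O(\ell/(\varepsilon\mu))$ follows from that balancing idea and the contraction estimates of [1], [7], and is not claimed as new. It appears to be the best guarantee previously available, even for segments. The contributions here are the bound $O(k/(\varepsilon\sqrt\mu))$ and the optimality of both terms.

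Other tracking results concern uniformly convergent sequences of maps [10], variational inequalities with slowly moving or periodic solutions [11], objective values in convex optimization [12], and noisy affine maps [13]. In parametric optimization, [14], [15] count the subproblems needed along a solution path, while [16] counts second-order steps under strong convexity and Lipschitz Hessians. No differentiability or potential function is assumed here. Steps of constant length are a classical device in numerical continuation [17]. The lower bound uses a random orthogonal matrix, as Dereziński, Epperly and Meyer [18] did for a single linear system.

## II. Inexact Running Algorithm

The norm is Euclidean unless stated otherwise. Throughout, $1/2\le L\le1$, $0<\ell\le1$ and $0<\varepsilon\le\min\{\ell,1/2\}$, so that $\mu\le1/2$.

**Assumption 1 (Bounded Lipschitz maps).** The closed convex set $\mathcal D$ lies in the unit ball and contains $0$. Each $\mathsf F_s:\mathcal D\to\mathcal D$ is $L$-Lipschitz, (2) holds, and $\mathsf F_0(0)=0$.

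The last condition says that a solution of the initial problem is known and is taken as the origin.

**Assumption 2 (Straight pieces).** There is a known partition of $[0,1]$ into $k$ intervals, on each of which $s\mapsto\mathsf F_s$ is affine. The value $k=\infty$ means that no such condition is imposed.

Let $\mathcal F_k(\ell,L)$ be the class of families satisfying Assumptions 1 and 2, in all dimensions.

**Assumption 3 (Bounded errors).** The algorithm evaluates maps $\hat{\mathsf F}_s:\mathcal D\to\mathcal D$ with $\|\hat{\mathsf F}_s(x)-\mathsf F_s(x)\|\le e$ for all $s$ and $x$.

The algorithm treats the pieces in order, starting from the origin. Rescale the current piece to $[0,1]$ and define

$$\mathsf G_s:=(1-\varepsilon)\big[(1-s)\hat{\mathsf F}_0+s\hat{\mathsf F}_1\big].\tag{4}$$

Given $x_1$ with $\|\mathsf G_0(x_1)-x_1\|\le\varepsilon$, set $s_0=0$. For $t=1,2,\dots$, compute

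$$s_t=\max\{s\in[s_{t-1},1]:\ \|\mathsf G_s(x_t)-x_t\|\le\varepsilon\}.\tag{5a}$$

If $s_t=1$, pass $x_t$ to the next piece. Otherwise, take the step

$$x_{t+1}=\mathsf G_{s_t}(x_t).\tag{5b}$$

The output is $x(0)=x_1$ and $x(s)=x_t$ for $s\in(s_{t-1},s_t]$. Each iteration requires two evaluations and the solution of a scalar quadratic inequality.

When $k\sqrt\mu>\ell$, the algorithm uses instead the uniform schedule

$$x_1=0,\qquad x_{t+1}=(1-\varepsilon)\hat{\mathsf F}_{(t-1)/N}(x_t),\qquad N=\lceil 2\ell/(\varepsilon\mu)\rceil,\tag{6}$$

and returns $x_t$ on the $t$-th interval of length $1/N$.

## III. Convergence and Complexity

The first result bounds the work of the running method.

**Theorem 1.** *Let Assumptions 1–3 hold with $e\le\varepsilon\mu/4$. Then (5) crosses each straight piece, whatever its length, in at most*

$$\frac{20}{\varepsilon\sqrt\mu}\tag{7}$$

*iterations. The algorithm of Section II returns a $3\varepsilon$-path after at most $40\Lambda$ evaluations.*

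*Proof.* See Appendix A.

The proof starts from the identity

$$\|(1-s)p_0+sp_1\|^2=(1-s)\|p_0\|^2+s\|p_1\|^2-s(1-s)\|p_1-p_0\|^2.\tag{8}$$

In [1], as in the classical analysis, (8) is applied to the average of the identity and one map. Here it is applied to the two ends of the segment. It shows that, wherever the drift $\mathsf F_1-\mathsf F_0$ varies along the iterates, the intermediate maps contract. Where the drift is nearly constant, its effect on the residual telescopes.

The next result holds for algorithms that evaluate the maps exactly, query the parameters in any order, and choose the output after the last evaluation.

**Theorem 2.** *Let $c=2^{-19}$. For all $\varepsilon,\ell,L,k$ as above, there is a dimension in which the following holds. For every randomized algorithm making at most $\Lambda$ evaluations, some family in $\mathcal F_k(\ell,L)$ gives*

$$\mathbb E\int_0^1\|x(s)-\mathsf F_s(x(s))\|^2\,ds\ \ge\ c^2\varepsilon^2.\tag{9}$$

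*For $k=\infty$, the family can be taken to be a polynomial of degree two in $s$.*

*Proof.* See Appendices B and C.

**Corollary 1.** *For $\varepsilon\le c\ell/4$, the number of evaluations needed to guarantee an $\varepsilon$-path on $\mathcal F_k(\ell,L)$ is $\Theta(\Lambda)$, with absolute constants.*

In particular, batch solution has the optimal order for quadratic families of non-expansive maps. Smoothness in $s$ alone gives no advantage to a running method.

The theorems also determine how large the total drift $\sum_t\sigma_t$ of [1] can be.

**Corollary 2.** *Let $L<1$. For every family in $\mathcal F_k(\ell,L)$, the trajectory of fixed points has length at most*

$$\min\Big\{\frac{\ell}{1-L},\ \frac{20k}{\sqrt{1-L}}\Big\}.\tag{10}$$

*This bound is attained up to an absolute constant.*

The gain on segments does not survive small changes of the norm.

**Corollary 3.** *Let $0<\tau\le1$ and $\varepsilon\le\min\{\tau,1/2\}$. In some dimension, there is a norm with $\|\cdot\|\le\|\cdot\|_\tau\le(1+\tau)\|\cdot\|$ and the following property. Every randomized algorithm making at most $\tau/\varepsilon^2$ evaluations satisfies (9), in that norm, on some segment of $\|\cdot\|_\tau$-non-expansive self-maps of a convex set of radius at most $3$.*

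*Proofs.* See Appendix D.

In (5), the algorithm chooses how fast the parameter moves. In the setting of [1], the pace is imposed and one evaluation is allowed per time step. The gain persists, in mean square, when the map is a mixture with slowly varying weights. Let $\mathsf T^1,\dots,\mathsf T^J:\mathcal D\to\mathcal D$ be $L$-Lipschitz, and let $p_t$ be probability vectors. With subscripts now denoting time steps, consider

$$\mathsf F_t=\sum_{j}p_{t,j}\mathsf T^j,\qquad x_{t+1}=(1-\beta)\hat{\mathsf F}_t(x_t),\qquad x_1\in\mathcal D.\tag{11}$$

One of the $\mathsf T^j$ may be the identity, so Krasnosel'skiĭ-Mann averaging is included. The iteration does not use the weights or the individual maps. With the convention $0/0=0$, define

$$\omega_t^2:=\sum_j\frac{(p_{t+1,j}-p_{t,j})^2}{p_{t,j}}+2\|p_{t+1}-2p_t+p_{t-1}\|_1 .$$

**Theorem 3.** *Let $\mathcal D$ be as in Assumption 1, let Assumption 3 hold, and take $\beta\in[0,1]$ with $q:=(1-\beta)L<1$. Then (11) satisfies*

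$$\Big(\frac1T\sum_{t=1}^T\|x_t-\mathsf F_t(x_t)\|^2\Big)^{1/2}\le\beta+\frac{2e}{1-q}+\Big(\frac{r_T+\sum_{t=2}^T\omega_t^2}{(1-q)T}\Big)^{1/2},\tag{12}$$

*where $r_T:=\|x_1-(1-\beta)\mathsf F_1(x_1)\|^2+2\|p_2-p_1\|_1+2\|p_{T+1}-p_T\|_1$.*

*Proof.* See Appendix E.

Suppose that $p_t=p(th)$, where $p$ has two bounded derivatives and entries bounded away from zero. Then $\omega_t\le\omega=O(h)$. For $e=0$, $\omega\le1$ and $\beta=\omega^{2/3}$, the limiting root-mean-square residual is at most $2\omega^{2/3}$, with no assumption on $\sigma$.

For $L<1$ and $\beta=e=0$, the limiting root-mean-square distance to the fixed points is at most $\omega(1-L)^{-3/2}$. The pointwise bound of [1], combined with $\sigma=O(h/(1-L))$, gives $O(h(1-L)^{-2})$.

**Remark 1.** The exponent $2/3$ is optimal over finite horizons. Traverse a segment with $s_t=\sin^2(\pi(t-1)/(2T))$ and $x_1=0$. Then $r_T$ and $\omega_t^2$ are $O(T^{-2})$, so (12) gives $O(T^{-2/3})$ for $e=0$ and $\beta=T^{-2/3}$. Each interval $[s_t,s_{t+1}]$ has length $O(1/T)$. Holding $x_t$ on it would therefore turn any better order into a contradiction with Theorem 2.

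**Remark 2.** Theorems 1 and 3 hold in any Hilbert space, with the same proofs. Theorem 2 requires a large dimension and is not asserted for gradient maps. Neither the constants nor the error tolerance have been optimized.

## IV. Examples of Applications

### A. Forward-backward splitting between two problems

Consider the inclusions

$$0\in\mathsf A(x)+\mathsf B_s(x),\qquad \mathsf B_s:=(1-s)\mathsf B_0+s\mathsf B_1,\tag{13}$$

where $\mathsf A$ is maximal monotone with bounded domain and $\mathsf B_0,\mathsf B_1$ are $1/\kappa$-cocoercive. This covers the composite problems of [1] when the smooth cost moves linearly between two functions and the remaining data are fixed.

The usual forward-backward map is not affine in $s$, but it becomes affine when the two steps are exchanged:

$$\mathsf F_s=(\mathsf I-\nu\mathsf B_s)\circ\mathsf J,\qquad \mathsf J:=(\mathsf I+\nu\mathsf A)^{-1},\qquad 0<\nu\le2/\kappa.\tag{14}$$

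**Proposition 1.** *Let $x_0$ solve (13) for $s=0$, and put $z_0=x_0-\nu\mathsf B_0(x_0)$. Let $M>0$ bound $\|x-\nu\mathsf B_i(x)-z_0\|$ for $x\in\operatorname{dom}\mathsf A$ and $i=0,1$. For every $\varepsilon\le1/2$, at most $40\varepsilon^{-3/2}$ evaluations of (14) yield points $x(s)$ with*

$$\operatorname{dist}\big(0,(\mathsf A+\mathsf B_s)(x(s))\big)\le 3M\varepsilon/\nu\qquad\text{for all }s\in[0,1].$$

*Proof.* See Appendix F.

### B. Moving prices and demands

Let $\mathsf A$ be the saddle-point operator of a convex program with bounded primal and dual domains. A change in the linear cost, or in the right-hand side of the constraints, adds a constant vector $a$ to $\mathsf A$. The map (14) is then $z\mapsto\mathsf J(z)-\nu a$.

Proposition 1 applies when $a$ moves along a line. Theorem 3 applies, after rescaling, when $a$ is a smoothly weighted combination of finitely many scenarios. Strong convexity and uniqueness of solutions are not required in either case.

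## Appendix

### A. Proof of Theorem 1

*Validity of (5).* Each $\mathsf G_s$ maps $\mathcal D$ into itself. Since $(1-\varepsilon)L\le1-\mu$ and $2e\le\varepsilon\mu/2$,

$$\|x-x'\|=\varepsilon\quad\Longrightarrow\quad\|\mathsf G_s(x)-\mathsf G_s(x')\|\le(1-\mu/2)\varepsilon.\tag{15}$$

Put

$$v_t:=\mathsf G_{s_t}(x_t)-x_t,\qquad b_t:=\mathsf G_1(x_t)-\mathsf G_0(x_t),\qquad d_t:=s_{t+1}-s_t,$$

and note that $\|b_t\|\le2$. If $s_t<1$, continuity and maximality give $\|v_t\|=\varepsilon$. By (15), $\|\mathsf G_{s_t}(x_{t+1})-x_{t+1}\|<\varepsilon$, so $s_{t+1}$ is well defined. The origin is an admissible start because $e\le\varepsilon$, and the last point of a piece is admissible for the next piece.

The function $s\mapsto\|\mathsf G_s(x_t)-x_t\|$ is convex, hence at most $\varepsilon$ on $[s_{t-1},s_t]$. On this interval, $\|x_t-\mathsf F_s(x_t)\|\le2\varepsilon+e\le3\varepsilon$.

*One step.* Suppose that $s_{t+1}<1$, so that $\|v_t\|=\|v_{t+1}\|=\varepsilon$. One has

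$$v_{t+1}-d_tb_{t+1}=\mathsf G_{s_t}(x_{t+1})-\mathsf G_{s_t}(x_t).\tag{16}$$

By (15), $d_t\ge d:=\varepsilon\mu/4$. Thus the piece ends at a finite index $n$, with $s_n=1$.

Apply (8) to $p_i=\mathsf G_i(x_{t+1})-\mathsf G_i(x_t)$, for which $p_1-p_0=b_{t+1}-b_t$. By (15) and (16),

$$\varepsilon^2-2d_t\langle b_{t+1},v_{t+1}\rangle\le(1-\mu/2)\varepsilon^2-s_t(1-s_t)\|b_{t+1}-b_t\|^2.\tag{17}$$

Let $\psi_t:=2\langle b_t,x_{t+1}\rangle$, so that $|\psi_t|\le4$. Since $v_{t+1}=x_{t+2}-x_{t+1}$, one has, for $s_t>0$,

$$\begin{aligned}2\langle b_{t+1},v_{t+1}\rangle&=\psi_{t+1}-\psi_t-2\langle b_{t+1}-b_t,x_{t+1}\rangle\\&\le\psi_{t+1}-\psi_t+\frac{s_t(1-s_t)}{d_t}\|b_{t+1}-b_t\|^2+\frac{d_t}{s_t(1-s_t)}.\end{aligned}$$

Dividing (17) by $d_t$ and inserting this bound gives

$$\frac{\mu\varepsilon^2}{2d_t}\le\psi_{t+1}-\psi_t+\frac{d_t}{s_t(1-s_t)}.\tag{18}$$

*Counting the steps.* Put $\Lambda_1:=1/(\varepsilon\sqrt\mu)\ge2\sqrt2$. Cover $(0,1)$ by the intervals $[a,2a]$ and $[1-2a,1-a]$, with $a=2^{-j}$ and $j\ge2$. On such an interval $I$, one has $s(1-s)\ge a/2$.

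The $n_I$ indices $t\ge1$ with $[s_t,s_{t+1}]\subseteq I$ are consecutive, and their $d_t$ sum to at most $a$. The Cauchy-Schwarz inequality and (18) give

$$\frac{\mu\varepsilon^2}{2}\cdot\frac{n_I^2}{a}\le\sum_t\frac{\mu\varepsilon^2}{2d_t}\le8+2.$$

Therefore

$$\sum_In_I\le2\sqrt{20}\,\Lambda_1\sum_{j\ge2}2^{-j/2}\le15.3\,\Lambda_1 .$$

For $2\le t\le n-3$, the interval $[s_t,s_{t+1}]$ lies in $[d,1-d]$. If it lies in no $I$, its interior contains a point $2^{-j}$ or $1-2^{-j}$. Since $1/d\le2\Lambda_1^2$, the number of these points in $[d,1-d]$ is at most

$$2\log_2(1/d)\le2+4\log_2\Lambda_1\le2+2.2\,\Lambda_1.$$

Hence $n\le17.5\,\Lambda_1+6\le20\Lambda_1$, which is (7). This argument did not use (2). If $k\sqrt\mu\le\ell$, the total number of evaluations is at most $40k\Lambda_1=40\Lambda$.

*The uniform schedule.* In (6), the differences $v_t=x_{t+1}-x_t$ satisfy $\|v_1\|\le e$ and

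$$\|v_{t+1}\|\le(1-\mu)\|v_t\|+\ell/N+2e\le(1-\mu)\|v_t\|+\mu\varepsilon.$$

Thus $\|v_t\|\le\varepsilon$ for all $t$, and the output has residual at most $2\varepsilon+e+\ell/N\le3\varepsilon$. Finally, $N\le3\Lambda$ when $k\sqrt\mu>\ell$. ∎

### B. An auxiliary bound for linear systems

Let $Q$ be a Haar-distributed orthogonal matrix of order $m'$. Let $E=[u_1,\dots,u_K]$ contain the first $K$ coordinate vectors, and put $U:=(I-EE^\top)Q$.

**Lemma 1.** *Fix $K,N\ge1$ and $\lambda\in(0,1)$. Suppose that a deterministic algorithm computes $N$ adaptive products with $Q$ and returns $\hat x_1,\dots,\hat x_K$. Then*

$$\sum_{i=1}^K\mathbb E\|\hat x_i-(I-\lambda U)^{-1}u_i\|^2\ge\frac{K\lambda^{2+2N/K}}{1-\lambda^2}-o(1)$$

*as $m'\to\infty$, uniformly over all algorithms.*

*Proof.* For random quantities, $o(1)$ will mean convergence to zero in $L^2$, uniformly over algorithms.

By orthogonalizing and padding the queries, one may assume that they are orthonormal vectors $v_1,\dots,v_N$. Put $w_j=Qv_j$. Given $w_1,\dots,w_{j-1}$, the vector $w_j$ is uniform on the unit sphere of their orthogonal complement; see [18, Th. 3.1]. Hence

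$$\mathbb E\langle z,w_j\rangle^2\le\frac1{m'-j+1}\tag{19}$$

whenever $\|z\|\le1$ and $z$ is determined by $w_1,\dots,w_{j-1}$.

Let $V=[v_1,\dots,v_N]$, $W=QV$, $C=E^\top V$ and $A=W^\top V$. By (19), $E^\top W=o(1)$. Moreover,

$$A_{ij}=o(1)\ \text{ for }i\ge j,\qquad C^\top C+A^\top A\preceq(1+\|E^\top W\|)I.\tag{20}$$

*The unexplored part of a solution.* Fix $i$, and put

$$x=(I-\lambda U)^{-1}u_i,\qquad \xi=V^\top x,\qquad f=Q(x-V\xi).$$

All three have norm at most $1/(1-\lambda)$. The claim is that

$$\langle z,f\rangle=o(1)\quad\text{if }\|z\|\le1\text{ and }z\text{ is determined by }W.\tag{21}$$

To see this, write $f=\sum_{r\ge0}\lambda^rf_r$, where $f_r=Q(I-VV^\top)U^ru_i$ has norm at most one. For fixed $r$, continue the algorithm by querying $u_i,Uu_i,\dots,U^ru_i$, again orthogonalizing and padding. Then $f_r$ lies in the span of $w_{N+1},\dots,w_{N+r+1}$, and (19) gives

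$$\mathbb E\langle z,f_r\rangle^2\le\frac{r+1}{m'-N-r}$$

for large $m'$. Dominated convergence in $r$ proves (21).

Since $Qx=W\xi+f$, it follows that $E^\top Qx=o(1)$. The equation $x=u_i+\lambda Ux$, whose two terms are orthogonal, now gives

$$x=u_i+\lambda W\xi+\lambda f+o(1),\qquad \|x\|^2=\frac1{1-\lambda^2}+o(1).\tag{22}$$

Multiplying the first relation by $V^\top$ and using (21) gives $\xi=V^\top u_i+\lambda A^\top\xi+o(1)$. Thus, up to $o(1)$, $\xi^\top$ is the $i$-th row of

$$H:=C(I-\lambda A)^{-1}.$$

Let $P$ be the orthogonal projector onto the span of $\hat x_i$, $u_i$ and the columns of $W$. This span is determined by $W$ and has dimension at most $N+2$, so $Pf=o(1)$. By (22),

$$\|\hat x_i-x\|^2\ge\|(I-P)x\|^2=\lambda^2\|f\|^2+o(1).$$

Using $\|f\|^2=\|x\|^2-\|\xi\|^2$ and summing over $i$ yields

$$\sum_i\|\hat x_i-(I-\lambda U)^{-1}u_i\|^2\ge\frac{\lambda^2\operatorname{tr}S}{1-\lambda^2}+o(1),\qquad S:=I_K-(1-\lambda^2)HH^\top.\tag{23}$$

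*The trace.* Suppose first that $A$ is strictly upper triangular and $C^\top C+A^\top A\preceq I$. The classical identity for a Blaschke factor,

$$(I-\lambda A)^\top(I-\lambda A)-(1-\lambda^2)(I-A^\top A)=(\lambda I-A)^\top(\lambda I-A),$$

gives

$$I_N-(1-\lambda^2)H^\top H\succeq B^\top B,\qquad B:=(\lambda I-A)(I-\lambda A)^{-1}.$$

Here $\det B=\lambda^N$. The matrices $HH^\top$ and $H^\top H$ have the same nonzero eigenvalues, so $S$ is positive definite and $\det S\ge\lambda^{2N}$. The arithmetic-geometric mean inequality gives $\operatorname{tr}S\ge K\lambda^{2N/K}$.

In general, $\operatorname{tr}S$ is a continuous function of $(C,A)$ on the compact set $\{\|C\|\le1,\ \|A\|\le1\}$. By (20), the two conditions just imposed hold up to errors that vanish in probability. Compactness gives $\mathbb E\operatorname{tr}S\ge K\lambda^{2N/K}-o(1)$, and (23) completes the proof. ∎

### C. Proof of Theorem 2

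The family has two blocks. In the first, a row of resonances turns a slow change of the map into a fast motion of its fixed point. That motion selects, one after another, the right-hand sides of $K$ linear systems in the second block. Set

$$\lambda=1-\mu,\qquad \ell'=\min\{\ell,k\sqrt\mu\},\qquad K=\lceil\ell'/\varepsilon\rceil,\qquad N=\lfloor\Lambda\rfloor.$$

Since $\ell'\ge\varepsilon$, one has $\ell'/\mu\le K\le2\ell'/\varepsilon$ and $N\le K/\mu$. Let $\Pi_r$ denote projection onto the ball of radius $r$ centered at the origin.

*The first block.* Let $n=\lfloor\ell'/\mu\rfloor+1\le2/\mu$, and identify $\mathbb C^n$ with $\mathbb R^{2n}$. For $j=0,\dots,n-1$, put $d_j(s)=\ell's-j\mu\in[-1,1]$. If $k=\infty$, define

$$\zeta_j(s)=1-d_j(s)^2+\mathrm i\,d_j(s).$$

Then $|\zeta_j|^2=1-d_j^2+d_j^4\le1$, and $\zeta_j$ is $\sqrt5\,\ell'$-Lipschitz.

If $k<\infty$, replace $\zeta_j$ by its piecewise linear interpolant at $0,1/k,\dots,1$. This preserves both properties. It subtracts from $\zeta_j(s)$ a real number $\rho(s)$ with

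$$0\le\rho(s)\le\frac{\ell'^2}{4k^2}\le\frac\mu4.$$

Put $\rho=0$ if $k=\infty$. In both cases, define $Z_s=\operatorname{diag}(\zeta_j(s))$ and

$$y_j(s):=\frac{\mu}{32\,z_j(s)},\qquad z_j:=1-\lambda^2\zeta_j=1-\lambda^2+\lambda^2(d_j^2+\rho-\mathrm i\,d_j).$$

Since $|z_j|^2\ge\mu^2+d_j^2/16$, comparison with an integral gives

$$\|y(s)\|^2\le\frac1{32^2}\sum_{j\in\mathbb Z}\frac1{1+(\ell's/\mu-j)^2/16}\le\frac{1+4\pi}{32^2}<\frac1{8^2}.\tag{24}$$

Given $s$ and $s'$, choose $j=\lfloor\ell's/\mu\rfloor$. Then $|d_j(s)|\le\mu$, so $|z_j(s)|\le4\mu$. Taking imaginary parts shows that $\Delta:=|z_j(s)-z_j(s')|\ge\ell'|s-s'|/4$. Therefore

$$\|y(s)-y(s')\|\ge\frac{\mu\Delta}{32\cdot4\mu\,(4\mu+\Delta)}\ge2^{-12}\min\Big\{1,\frac{\ell'|s-s'|}{\mu}\Big\}.\tag{25}$$

*The coupling.* Let $\varphi(\tau)=\min\{\tau,1/K-\tau\}$ on $[0,1/K]$. With the notation of Appendix B, define a curve in the range of $E$ by

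$$\gamma\big((i-1)/K+\tau\big)=\varphi(\tau)\,u_i,\qquad i=1,\dots,K.$$

It satisfies $\|\gamma(s)\|\le1/(2K)$ and $\|\gamma(s)-\gamma(s')\|\le\min\{|s-s'|,1/K\}$.

Put $a=2^{-12}\ell'/\mu$. By (25) and $K\ge\ell'/\mu$, the assignment $y(s)\mapsto a\gamma(s)$ is well defined and $1$-Lipschitz. Kirszbraun's theorem [19] states that a $1$-Lipschitz map from a subset of one Euclidean space into another has a $1$-Lipschitz extension to the whole space. Let $g:\mathbb C^n\to\operatorname{range}E$ be such an extension. It does not depend on $Q$.

*The family.* Let $\theta=\lambda\sqrt{1-\lambda^2}$. On $\mathcal D=\{(y,x):\|y\|\le1/4,\ \|x\|\le1/2\}$, define

$$\mathsf F_s(y,x)=\Big(\lambda^2Z_s\Pi_{1/8}(y)+\frac{\mu}{32}\mathbf 1,\ \ \Pi_{1/2}\big(\theta g(y)+\lambda Ux\big)\Big).\tag{26}$$

This is a self-map because $\mu\sqrt n\le1$. It is quadratic in $s$ if $k=\infty$, and has $k$ straight pieces otherwise. Condition (2) holds because $\sqrt5\,\ell'/8\le\ell$. The ranges of $g$ and $U$ are orthogonal, so

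$$\|\mathsf F_s(y,x)-\mathsf F_s(y',x')\|^2\le(\lambda^4+\theta^2)\|y-y'\|^2+\lambda^2\|x-x'\|^2.$$

Since $\lambda^4+\theta^2=\lambda^2$, the map is $\lambda$-Lipschitz, and $\lambda\le L$.

Let $x^\star(s)=\theta a(I-\lambda U)^{-1}\gamma(s)$. The same orthogonality gives

$$(1-\lambda^2)\|x^\star(s)\|^2\le\theta^2a^2\|\gamma(s)\|^2,$$

so $\|x^\star(s)\|\le a/(2K)<1/2$. Together with (24), this shows that $(y(s),x^\star(s))$ is the fixed point of $\mathsf F_s$.

At $s=0$, the fixed point is $(y(0),0)$, which does not depend on $Q$. Translating it to the origin places $\mathcal D$ in the unit ball. The translated family belongs to $\mathcal F_k(\ell,L)$.

*The estimate.* Condition on the random seed of the algorithm. One evaluation of (26) can be simulated by one product with $Q$. Let $\hat x(s)$ be the second block of the output. For each $\tau\in(0,1/K)$, apply Lemma 1 to

$$\hat x_i=\frac{\hat x((i-1)/K+\tau)}{\theta a\,\varphi(\tau)}.$$

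Multiply by $\theta^2a^2\varphi(\tau)^2$ and integrate, using $\int_0^{1/K}\varphi^2=1/(12K^3)$. This gives

$$\mathbb E\int_0^1\|\hat x(s)-x^\star(s)\|^2ds\ge\frac{a^2\lambda^{4+2N/K}}{12K^2}-o(1).$$

Now $\lambda^4\ge1/16$, $\lambda^{2N/K}\ge(1-\mu)^{2/\mu}\ge1/16$, and $a/K\ge2^{-13}\varepsilon/\mu$. Since $12\cdot256<2^{12}$, the right-hand side exceeds $(c\varepsilon/\mu)^2$ for all large $m'$, uniformly over algorithms.

The residual of a $\lambda$-contraction is at least $\mu$ times the distance to its fixed point. Thus (9) holds on average over $Q$ and the seed, and hence for some fixed $Q$. ∎

### D. Proofs of Corollaries 1–3

*Corollary 1.* Write $\Lambda(\varepsilon)$ for (3). For $b\ge1$, one has

$$b^{-2}\Lambda(\varepsilon)\le\Lambda(b\varepsilon)\le\Lambda(\varepsilon).$$

Apply Theorem 1 with accuracy $\varepsilon/3$ and Theorem 2 with accuracy $2\varepsilon/c$. ∎

*Corollary 2.* The first bound follows from the usual estimate $(1-L)\|x^\star(s)-x^\star(s')\|\le\ell|s-s'|$.

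For the second, run (5) with $e=0$ and $\varepsilon\le1-L$. The output is piecewise constant, and each jump has length $\varepsilon$. By (7), its total variation is at most $20k/\sqrt{1-L}$. It stays within $3\varepsilon/(1-L)$ of $x^\star(s)$. Letting $\varepsilon\to0$ on each finite partition of $[0,1]$ proves (10).

Conversely, take (26) with $\varepsilon\le1-L$. By (25), its trajectory has length at least $2^{-12}\ell'/(1-L)$, where $\ell'=\min\{\ell,k\sqrt{1-L}\}$. ∎

*Corollary 3.* Take the families of Theorem 2 with $k=\infty$, $L=1$ and $\ell=\tau$. For $(u,z)\in[0,1]\times\mathcal D$, define

$$\tilde{\mathsf F}_s(u,z)=(s,\mathsf F_u(z)),\qquad \|(u,z)\|_\tau=\|(u,z)\|+\tau|u|.$$

The family $\tilde{\mathsf F}_s$ is affine in $s$, fixes the origin at $s=0$, and has a domain of radius at most $3$. It is non-expansive for $\|\cdot\|_\tau$, because

$$\|\mathsf F_u(z)-\mathsf F_{u'}(z')\|\le\|z-z'\|+\tau|u-u'|.$$

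One evaluation of $\tilde{\mathsf F}$ requires one evaluation of $\mathsf F$, and

$$\|(u,z)-\tilde{\mathsf F}_s(u,z)\|_\tau\ge\|z-\mathsf F_u(z)\|+\tau|u-s|\ge\|z-\mathsf F_s(z)\|.$$

The result follows from Theorem 2. ∎

### E. Proof of Theorem 3

Suppose first that $e=0$. Put $\mathsf G^j=(1-\beta)\mathsf T^j$, $v_t=x_{t+1}-x_t$, and

$$g_{t,j}=\mathsf G^j(x_{t+1})-\mathsf G^j(x_t),\qquad \bar g_t=\sum_jp_{t,j}\,g_{t,j},\qquad b_t=\sum_j(p_{t+1,j}-p_{t,j})\,\mathsf G^j(x_{t+1}).$$

Then $\bar g_t=v_{t+1}-b_t$. The variance $V_t:=\sum_jp_{t,j}\|g_{t,j}-\bar g_t\|^2$ is at most $q^2\|v_t\|^2-\|\bar g_t\|^2$. Hence

$$(1-q^2)\|v_t\|^2+V_t\le\|v_t\|^2-\|v_{t+1}\|^2+2\langle b_t,v_{t+1}\rangle.\tag{27}$$

Summation by parts gives

$$\sum_{t=1}^T\langle b_t,v_{t+1}\rangle=\langle b_T,x_{T+2}\rangle-\langle b_1,x_2\rangle-\sum_{t=2}^T\langle b_t-b_{t-1},x_{t+1}\rangle.\tag{28}$$

The entries of $p_{t+1}-p_t$ sum to zero, so

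$$b_t-b_{t-1}=\sum_j(p_{t+1}-p_t)_j\,(g_{t,j}-\bar g_t)+\sum_j(p_{t+1}-2p_t+p_{t-1})_j\,\mathsf G^j(x_t).$$

Let $\chi_t^2$ be the first term in $\omega_t^2$. By the Cauchy-Schwarz inequality, the first sum has norm at most $\chi_t\sqrt{V_t}$. Consequently,

$$2\|b_t-b_{t-1}\|\le V_t+\omega_t^2.$$

Sum (27), and use (28), $\|x_t\|\le1$ and $\|b_t\|\le\|p_{t+1}-p_t\|_1$. The variances on the right are absorbed by those on the left, leaving

$$(1-q^2)\sum_{t=1}^T\|v_t\|^2\le r_T+\sum_{t=2}^T\omega_t^2.$$

Since $\|x_t-\mathsf F_t(x_t)\|\le\|v_t\|+\beta$, this proves (12) for $e=0$.

For $e>0$, the exact and inexact iterates started from $x_1$ stay within $e/(1-q)$ of each other. Their residuals differ by at most twice this amount. ∎

### F. Proof of Proposition 1

The maps $\mathsf J$ and $\mathsf I-\nu\mathsf B_i$ are non-expansive [2]. Thus (14) is a segment of non-expansive self-maps of the ball of radius $M$ centered at $z_0$. Since $\mathsf J(z_0)=x_0$, one has $\mathsf F_0(z_0)=z_0$.

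Rescale this ball to the unit ball and apply (5). The bound (7) does not depend on the length of the segment. It yields points $z(s)$ with residual at most $3M\varepsilon$ after at most $40\varepsilon^{-3/2}$ evaluations. For $x(s)=\mathsf J(z(s))$,

$$\frac{z(s)-\mathsf F_s(z(s))}{\nu}=\frac{z(s)-x(s)}{\nu}+\mathsf B_s(x(s))\in(\mathsf A+\mathsf B_s)(x(s)),$$

which proves the claim. ∎
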